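# Minimum k-Cut in Graphs and Constant-Rank Hypergraphs: A Single-Exponential Approximation Scheme

Claude

*Autonomous unpublished manuscript*

For weighted hypergraphs of rank at most $r$, we prove the following results:

- A $k$-cut of weight at most $1+\varepsilon$ times the minimum can be found in $(r/\varepsilon)^{O(rk)}$ time, up to a fixed polynomial in the input size. To our knowledge, this is the first parameterized approximation scheme for minimum $k$-cut in any rank above 2.
- For graphs, and for every constant rank, the bound is $(1/\varepsilon)^{O(k)}$. It improves the $(k/\varepsilon)^{O(k)}$ bound of Lokshtanov, Saurabh, and Surianarayanan for graphs. Under the randomized Exponential Time Hypothesis, its exponent is optimal up to a constant factor.

The algorithm is Monte Carlo. Random contractions first produce a well-connected hypergraph. We then run a dynamic program over sets whose boundary weight, in units of the minimum cut, is bounded independently of $k$.

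Additional Key Words and Phrases: Hypergraph cut, $k$-cut, random contraction, parameterized approximation

## 1 INTRODUCTION

Fox, Panigrahi, and Zhang [10] showed that branching contractions find a minimum $k$-cut of an $n$-vertex hypergraph in time proportional to $n^{2k-2}$, up to factors polynomial in the input size. In this article, we show that for constant rank, a loss of $1+\varepsilon$ in the weight lets us replace the base $n$ by a polynomial in $1/\varepsilon$. The result is new even for graphs.

### 1.1 Minimum k-Cut in Graphs

A ***k-cut*** is a partition of the vertices into at least $k$ nonempty parts. Its ***weight*** is the total weight of the edges that meet more than one part. A minimum $k$-cut can be found in polynomial time for fixed $k$ [12, 18, 27], and recent algorithms have brought the exponent close to $k$ [13, 28]. The exponent must grow with $k$, because the problem is as hard as finding a clique of size $k-1$ [9].

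When $k$ is part of the input, greedy splitting gives a 2-approximation [26]. No smaller constant is possible in polynomial time under the Small Set Expansion Hypothesis [23]. Gupta, Lee, and Li [14, 15] beat the factor 2 with running times of the form $f(k)\,n^{O(1)}$, and Kawarabayashi and Lin [19] reached $5/3+\varepsilon$. Lokshtanov, Saurabh, and Surianarayanan [22] then obtained a $(1+\varepsilon)$-approximation in $(k/\varepsilon)^{O(k)}n^{O(1)}$ time. For fixed $\varepsilon$, this is $2^{O(k\log k)}n^{O(1)}$.

### 1.2 Minimum k-Cut in Hypergraphs

A ***hypergraph*** $H=(V,E)$ has hyperedges $e\subseteq V$ with positive rational weights $w(e)$. Its ***rank*** is the largest size of a hyperedge, and $k$-cuts are defined as above. Chandrasekaran, Xu, and Yu [3] gave the first polynomial-time algorithm for fixed $k$ and arbitrary rank. Fox et al. [10] made it faster and treated constant rank separately. Chandrasekaran and Chekuri [2] gave a deterministic algorithm.

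All of these algorithms have $k$ in the exponent of $n$. For rank $r$, polynomial-time algorithms achieve a ratio of about $r$ [25, 29]. We know of no earlier $(1+\varepsilon)$-approximation in $f(k,\varepsilon)\,n^{O(1)}$ time, even for rank 3.

### 1.3 Our Results

Throughout, $\mathrm{poly}$ denotes a polynomial in the input size whose degree is an absolute constant.

**Theorem 1.1.** *There is an algorithm that, given a weighted hypergraph of rank at most $r$, an integer $2\le k\le n$, and $\varepsilon\in(0,1)$, runs in $(2r/\varepsilon)^{O(rk)}\cdot\mathrm{poly}$ time and with high probability returns a $k$-cut of weight at most $1+\varepsilon$ times the minimum.*

For fixed $r$ and $\varepsilon$, the running time is $2^{O(k)}\cdot\mathrm{poly}$. Minimum $k$-cut therefore has a randomized polynomial-time approximation scheme for all $k=O(\log n)$ in graphs and constant-rank hypergraphs. For graphs, the bound of [22] gives this for $k=O(\log n/\log\log n)$.

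Known reductions limit further progress in two ways (see Appendix A). Under the randomized Exponential Time Hypothesis, the running time $f(k)(1/\varepsilon)^{o(k)}\cdot\mathrm{poly}$ is impossible even for graphs. For unbounded rank, any running time $f(k,\varepsilon)\cdot\mathrm{poly}$ would give randomized fixed-parameter algorithms for all of W[1].

We do not know whether the factor $r$ in our exponent is necessary. Our result does not cover the hedgegraphs studied in [3, 10].

### 1.4 Techniques and Organization

The scheme of [22] decomposes the graph along cuts as heavy as the entire optimal solution. We work at the scale of a single part. In Section 2, at most $k$ random contractions give a hypergraph whose minimum cut is at least the price of one extra part. In these units the optimum has weight $O(k)$. We can also afford to merge its few parts of large boundary and buy replacements later.

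Section 3 builds a hierarchy of vertex sets whose boundary weights depend only on $r$ and $\varepsilon$. For each set, Section 4 keeps a short list of partitions that approximately represents all others on the boundary. Each use of a representative introduces an error, and the hierarchy may have depth $\Omega(n)$. We therefore let the dynamic program jump from a set to any descendant. With such jumps, a fixed solution is rounded only $O(rk)$ times.

Section 5 combines the lists. A set may have many children, but a solution affects few of them. We isolate these children at random in groups that barely interact. Each group is contracted to $O(rk)$ vertices and solved exactly.

### 1.5 Related Work

Replacing a set of small boundary by representative solutions goes back to Kawarabayashi and Thorup [20] and Chitnis et al. [7]. Dynamic programming over unbreakable decompositions is due to Cygan et al. [8]. It was applied to $k$-cut in [22], which is the closest work to ours.

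We also use several standard tools:

- spanning tree packings, as in Thorup [27];
- random separation, due to Cai, Chan, and Chan [1];
- the sampling argument of Karger, Klein, and Tarjan [17].

Lemma 4.2 is a packing bound in the spirit of Haussler [16]. Manurangsi [24] obtained a $(1/\varepsilon)^{O(k)}$ scheme for choosing $k$ vertices of a graph that touch the least edge weight. This corresponds to $k$-cuts in which all parts but one are single vertices.

## 2 REDUCTION BY RANDOM CONTRACTIONS

For a partition $Q$, let $|Q|$ be its number of parts, $\partial Q$ the set of hyperedges it cuts, and $w(Q)$ their weight. We say that $Q$ ***splits*** a set $X$ if $X$ meets two of its parts. The hypergraph $H[X]$ consists of $X$ and the hyperedges contained in $X$. Let $\lambda$ be the weight of a minimum $k$-cut.

We reduce Theorem 1.1 to the following statement, which is proved in Sections 3–5.

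**Theorem 2.1.** *Let $H$ have rank at most $r$, and suppose every 2-cut of $H$ has weight at least 4. Let $\Lambda$ be a positive integer and $\eta\in(0,1/2]$. In $(r/\eta)^{O(r\Lambda)}\cdot\mathrm{poly}$ time, one can compute a random list of partitions with the following property. For each partition $Q^*$ with $w(Q^*)\le\Lambda$, with probability at least $1/2$ the list contains a partition $Q$ with*
$$w(Q)\le w(Q^*)+\eta\Lambda\qquad\text{and}\qquad |Q|\ge |Q^*|-\eta\Lambda .$$

A ***greedy split*** of a partition takes the part $X$ for which the minimum cut of $H[X]$ is lightest, and divides $X$ along that cut. This takes polynomial time [21]. Starting from $\{V\}$, perform $k-1$ greedy splits. Let $\theta$ be the largest cost of one of them, and let $W$ be the partition just before that split. Then $|W|<k$, and every cut of $H[X]$ has weight at least $\theta$ for each $X\in W$.

**Lemma 2.2.** *We have $\theta\le\lambda\le(k-1)\theta$. A greedy split of any partition with fewer than $k$ parts costs at most $\theta$.*

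*Proof.* Every $k$-cut splits a part of $W$, and the greedy $k$-cut has weight at most $(k-1)\theta$. This gives the bounds on $\lambda$.

If $|Q|<k$, the greedy $k$-cut splits some part $X$ of $Q$. The first of the $k-1$ splits that separates two vertices of $X$ induces a cut of $H[X]$ of weight at most $\theta$. □

If $\theta=0$, the greedy $k$-cut is optimal. Otherwise, scale the weights so that $\theta=4$, and set $\eta=\varepsilon/12$. The procedure below maintains a partition $\Gamma$ whose parts we call groups.

> **ContractAndSolve**$(H,k,\eta)$:
> 1. Set $\Gamma=W$ and choose $t\in\{0,\dots,k-1\}$ uniformly.
> 2. Repeat $t$ times, or until $\partial\Gamma=\emptyset$: choose $e\in\partial\Gamma$ with probability proportional to $w(e)$, contract $e$, and merge the groups that it meets.
> 3. Delete $\partial\Gamma$. Pick one vertex from each group and identify these vertices. Call the result $H_1$.
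> 4. For $\Lambda=1,\dots,4k$, apply Theorem 2.1 to $H_1$. For each listed $Q$, take the components of $H-\partial\Gamma-\partial Q$ and apply greedy splits until there are at least $k$ parts.
> 5. Return the lightest $k$-cut found.

**Lemma 2.3.** *Every cut of $H_1$ has weight at least 4. With probability at least $\eta^k/(2k)$, the procedure returns a $k$-cut of weight at most $(1+\varepsilon)\lambda$.*

*Proof.* A cut of $H_1$ splits some group and cuts no contracted hyperedge. The parts of $W$ within a group are connected by contracted hyperedges. The cut therefore splits a part of $W$, and so it has weight at least 4.

Let $F$ be the set of hyperedges cut by a minimum $k$-cut. Until
$$w(\partial\Gamma\setminus F)\le\eta\,w(\partial\Gamma)\tag{1}$$
holds, each contraction avoids $F$ with probability greater than $\eta$. Each contraction reduces $|\Gamma|$, and (1) holds once $|\Gamma|=1$. So with probability at least $\eta^k/k$, step 2 ends with (1) true and no hyperedge of $F$ contracted. Assume this happens, and put $x=w(F\cap\partial\Gamma)$. Then $w(\partial\Gamma)\le x/(1-\eta)$.

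For any set $S$ of hyperedges of $H_1$, the hypergraph $H-\partial\Gamma-S$ has exactly $|\Gamma|-1$ more components than $H_1-S$. Take $S=F\setminus\partial\Gamma$. The components of $H_1-S$ form a partition $Q^*$ with $w(Q^*)\le\lambda-x$ and $|Q^*|\ge k-|\Gamma|+1$.

Consider $\Lambda=\lceil\lambda\rceil$, which is at most $\min\{4k,2\lambda\}$. With probability at least $1/2$, Theorem 2.1 supplies a partition for which step 4 needs at most $\eta\Lambda$ greedy splits. By Lemma 2.2, the resulting weight is at most
$$\frac{x}{1-\eta}+(\lambda-x)+\eta\Lambda+4\eta\Lambda\le(1+12\eta)\lambda .\qquad\square$$

## 3 A HIERARCHY OF SETS WITH SMALL BOUNDARY

Fix $H$, $\Lambda$, $\eta$, and $Q^*$ as in Theorem 2.1, with $|V|\ge2$. Set
$$M=r/\eta,\quad L=\lceil 2r/\eta\rceil,\quad q=(4L+1)(L^2+2L),\quad \delta=\frac{\eta}{48r},\quad c=2r\Lambda .$$
The quantities $L$, $q$, and $1/\delta$ are all $M^{O(1)}$. Our target running time is $M^{O(c)}\cdot\mathrm{poly}$.

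Form a graph $G$ by replacing each hyperedge $e$ with a path through its vertices, giving each path edge weight $w(e)$. Let $d(A)$ be the weight of the edges of $G$ leaving $A$. The hyperedges split by $A$ weigh at most $d(A)$, so $d(A)\ge4$ for every nonempty $A\subsetneq V$.

The ***load*** of a partition on a set $X$ is the weight of the edges of $G[X]$ that it cuts. A partition $Q$ has load at most $r\,w(Q)$ on $V$. Summing $d$ over its parts gives
$$|Q|\le 1+r\,w(Q)/2.\tag{2}$$

At most $2r\Lambda/L\le\eta\Lambda$ parts $A$ of $Q^*$ have $d(A)>L$. Merge these parts into one and call the result $Q_0$. It suffices to find a partition $Q$ with
$$w(Q)\le w(Q_0)+\eta\Lambda\qquad\text{and}\qquad|Q|\ge|Q_0|.\tag{3}$$
We always list $\{V\}$, so we may assume $|Q_0|\ge2$. The load of $Q_0$ on $V$ is at most $c$. The partition $Q_0$ is used only in the analysis.

### 3.1 Solid Sets and Orders

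A set $X$ is ***solid*** if every cut of $G[X]$ has weight at least 1. In particular, $V$ and all singletons are solid. A partition that splits a solid set has some load $a\ge1$ on it, and divides it into at most $2a$ parts.

In a linear order of $X$, a ***breakpoint*** of a partition is a pair of consecutive vertices in different parts.

**Lemma 3.1.** *For a solid set $X$, one can compute in polynomial time a distribution on polynomially many orders of $X$ under which every partition of load $a$ on $X$ has at most $4a$ breakpoints in expectation.*

*Proof.* By the theorem of Tutte and Nash-Williams, $G[X]$ has a fractional packing of spanning trees of total value at least $1/2$. Such a packing can be computed in polynomial time [11]; see also [5]. A tree drawn in proportion to its value has at most $2a$ cut edges in expectation. List its vertices in preorder. An Euler tour uses each edge twice, so each cut edge accounts for at most two breakpoints. □

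We refer to the orders in this distribution as ***the orders of*** $X$.

**Lemma 3.2.** *In polynomial time, any nonempty $Z\subsetneq V$ can be partitioned into at most $d(Z)/2$ solid sets, each with boundary weight at most $d(Z)$.*

*Proof.* Repeatedly divide a set along an internal cut of weight less than 1. If $Y$ is divided into $Y_1$ and $Y_2$, then $d(Y_1)+d(Y_2)<d(Y)+2$. Both terms on the left are at least 4, so both are less than $d(Y)$. If the process ends with $h$ sets, then $4h\le d(Z)+2(h-1)$. □

### 3.2 Building the Hierarchy

**Lemma 3.3.** *Let $X$ be solid, with $|X|\ge2$ and $d(X)\le2L$. In polynomial time, one can partition $X$ into at least two solid **cells** such that:*

1. *every cell $Y$ is a singleton or has $d(Y)\le2L$;*
2. *every cut of $G[X]$ of weight at most $L$ has a side that meets at most $q$ cells.*

*Proof.* Start with singleton cells. In each order of $X$, consider all pairs of disjoint intervals that each meet more than $L^2+2L$ cells. For each pair, test whether a cut of $G[X]$ of weight at most $L$ separates the two intervals.

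Suppose such a cut exists. Since cells are solid, it splits at most $L$ of them. Each side therefore contains more than $L^2+L$ whole cells. The boundary weights of the two sides sum to at most $d(X)+2L$, so one side $A$ has $d(A)\le2L$.

While some cell $Y$ split by $A$ satisfies $d(A\setminus Y)\le d(A)$, replace $A$ by $A\setminus Y$. This preserves the whole cells on both sides. Afterward, every cell $Y$ that is still split has $d(Y\setminus A)<d(Y)\le2L$, by the posimodular inequality
$$d(A\setminus Y)+d(Y\setminus A)\le d(A)+d(Y).$$
Replace the cells that meet $A$ by $A$ and these sets $Y\setminus A$. Apply Lemma 3.2 to each of the at most $L+1$ new sets. We remove more than $L^2+L$ cells and create at most $(L+1)L$. Property 1 is preserved, and at least two cells remain.

The number of cells decreases, so the process stops within $|X|$ rounds. Suppose that property 2 then fails for some cut. In some order, this cut has at most $4L$ breakpoints. Each side then contains an interval that meets more than $q/(4L+1)=L^2+2L$ cells, so the process would not have stopped. □

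Apply Lemma 3.3 to $V$, and recursively to every cell that is not a singleton. Let $\mathcal H$ consist of $V$ and all non-singleton cells produced. This is a laminar family of fewer than $n$ solid sets, each with boundary weight at most $2L$.

### 3.3 Frames

A ***frame*** of $X\in\mathcal H$ is a partition of $X$ into solid cells, of one of two kinds.

- The ***node frame*** is the partition given by Lemma 3.3.
- For each $Y\in\mathcal H$ with $Y\subsetneq X$, the ***path frame*** $(X,Y)$ consists of $Y$ and the sets obtained by applying Lemma 3.2 to $X\setminus Y$. It has at most $2L+1$ cells, because $d(X\setminus Y)\le4L$.

Path frames allow us to describe $Q_0$ with few frames, whatever the depth of $\mathcal H$.

**Lemma 3.4.** *There is a family of at most $6c$ sets in $\mathcal H$, each split by $Q_0$ and each assigned one frame, with the following property. The family forms a tree rooted at $V$, in which the children of a set are exactly the cells of its frame that $Q_0$ splits.*

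We call this family, with its frames, the ***plan***.

*Proof.* In this proof, "split" means split by $Q_0$. We perform the following step on $X=V$.

Call $Y\in\mathcal H$ *reachable* if $Y=X$, or if $Y$ is the only split cell of the path frame $(X,Y)$. Choose an inclusion-minimal reachable $Y$. If $Y\ne X$, assign the path frame $(X,Y)$ to $X$. Assign to $Y$ its node frame. Then perform the step recursively on each split cell of that node frame.

The steps form a tree. The sets $Y$ chosen at its leaves are disjoint, solid, and split. So there are at most $c$ leaves, and fewer than $c$ steps with two or more children.

Now consider a step on $X$ with exactly one child $Y'$. By minimality, $Y'$ is not reachable. Hence $X\setminus Y'$ contains a split solid set, and $Q_0$ has load at least 1 on $X\setminus Y'$. These differences are disjoint for distinct steps, so there are at most $c$ such steps. In total there are at most $3c$ steps, and each assigns at most two frames. □

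## 4 REPRESENTATIVE PARTITIONS

Fix $X\in\mathcal H$. The ***mass*** of a vertex $v\in X$ is the total weight of the hyperedges that contain $v$ and are not contained in $X$. The total mass of $X$ is at most $r\,d(X)\le2rL$. Put $\Delta=\lceil2rL/\delta\rceil+1$.

A ***labeled partition*** $P$ of $X$ is a partition in which $\ell$ parts carry the distinct labels $1,\dots,\ell$, for some $0\le\ell\le\Delta$. The other parts are ***closed***, and their vertices have label 0. We use the following terms.

- The ***type*** of $P$ is the pair $(\ell,|P|)$.
- Its ***inner weight*** $w_X(P)$ is the weight of the hyperedges of $H[X]$ that it cuts.
- The ***distance*** $\mathrm{dist}(P,P')$ is the mass of the vertices whose labels differ in $P$ and $P'$.
- A partition $Q$ of $V$ ***extends*** $P$ if $Q$ induces $P$ on $X$ and every closed part of $P$ is a whole part of $Q$.

**Lemma 4.1.** *Suppose $Q$ extends $P$, and $P'$ has the same type as $P$. Then some partition $Q'$ extends $P'$, induces the same partition as $Q$ on $V\setminus X$, and satisfies $|Q'|=|Q|$ and*
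$$w(Q')\le w(Q)+w_X(P')-w_X(P)+\mathrm{dist}(P,P').$$

*Proof.* For each $i\ge1$, take the part of $Q$ that contains part $i$ of $P$, and replace those vertices by part $i$ of $P'$. Replace the closed parts of $P$ by those of $P'$. The number of parts is unchanged.

It remains to consider a hyperedge that meets both $X$ and $V\setminus X$. Suppose none of its vertices changes label. If it has a vertex of label 0, both partitions cut it. Otherwise, all its vertices stay in their parts. The remaining such hyperedges weigh at most $\mathrm{dist}(P,P')$. □

To ***prune*** a collection of labeled partitions, scan it in order of increasing inner weight. Keep a member unless an already kept member has the same type and is within distance $\delta$. Every member then has a kept ***representative*** of the same type, with no larger inner weight, within distance $\delta$.

**Lemma 4.2.** *For every integer $a\ge1$, a pruned collection has $M^{O(a)}$ members of load at most $a$ on $X$.*

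*Proof.* These members have at most $2a$ parts, so they have at most $(2a+1)^2$ types. Fix one type. By Lemma 3.1 and Markov's inequality, there is an order of $X$ in which at least half of the members of this type have at most $8a$ breakpoints. We count those members.

Divide the order greedily into blocks, each of which is a single vertex or has mass at most $\delta/(8a)$. Any two consecutive blocks together have more than this mass, so there are at most $32rLa/\delta+1$ blocks.

For each block, record "mixed" if the member splits it, and its label otherwise. At most $8a$ blocks are mixed. Two members with the same record are thus within distance $\delta$, and so they are equal. A record uses $\Delta+2$ symbols and changes symbol at most $16a$ times. The number of records is therefore $(rL\Delta/\delta)^{O(a)}=M^{O(a)}$. □

## 5 ALGORITHM FOR WELL-CONNECTED HYPERGRAPHS

We compute a pruned list $\mathcal L(X)$ of labeled partitions for every $X\in\mathcal H$, from smaller sets to larger ones. Set
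$$N=13qLc,\qquad C=\frac{16(r+1)N}{\eta\Lambda},\qquad \rho=\frac1{q^2rCL}.$$
Note that $N/c$, $C$, and $1/\rho$ are all $M^{O(1)}$.

### 5.1 Algorithm Details

Let $K$ be a set of at most $N$ cells from one frame of $X$, and let $U$ be their union. The following procedure tries every choice in each of its steps.

> **Enumerate**$(K)$:
> 1. Choose at most $c$ cells of $K$ that belong to $\mathcal H$. For each, choose a member of its list with at least two parts, so that the loads sum to at most $c$. The *pieces* are the parts of these members and the unchosen cells of $K$.
> 2. Choose an order of $X$ and sort the pieces by their first vertices. Divide this sequence into at most $4c+1$ runs, and contract each run.
> 3. Give label 1 to $X\setminus U$ and a label in $\{0,\dots,\Delta\}$ to each run, so that the positive labels used form an initial segment.
> 4. Choose an integer $g\ge0$. Group the runs of label 0 into $g$ closed parts so as to minimize the inner weight, and output the resulting labeled partition.

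**Lemma 5.1.** *Enumerate takes $M^{O(c)}\cdot\mathrm{poly}$ time, apart from reading the lists. Let $Q$ have load at most $c$ on $V$, and suppose that on each cell of $K$ that it splits, $Q$ induces the partition of some list member. Let $P$ be a labeled partition of $X$ that induces the same partition as $Q$ on $U$ and gives label 1 to all of $X\setminus U$. Then some output $P'$ has the same type and the same vertex labels as $P$, and $w_X(P')\le w_X(P)$.*

*Proof.* In step 1, there are at most $(eN/c)^c$ choices of cells. The loads, rounded up, form a sequence of positive integers with sum at most $2c$, and there are at most $2^{2c}$ such sequences. For each sequence, Lemma 4.2 leaves $M^{O(c)}$ choices of members.

There are at most $N+2c$ pieces, so steps 2 and 3 have $M^{O(c)}$ choices for each order. Step 4 maximizes the sum, over closed parts, of the weight contained in the part. Dynamic programming over subsets of the runs does this in $3^{4c+1}\cdot\mathrm{poly}$ time.

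For the second claim, $Q$ splits at most $c$ cells, and its loads on them sum to at most $c$. Choose the corresponding members in step 1. Every piece then lies in one part of $Q$. Choose an order in which $Q$ has at most $4c$ breakpoints. The pieces fall into at most $4c+1$ runs, each inside one part of $P$. Thus $P$ is among the groupings compared in step 4. □

Frames with more than $N$ cells need one more idea. A ***cluster*** of $K$ is the family of closed parts of an output of Enumerate$(K)$. The ***price*** of a family of disjoint sets is the weight of the hyperedges that meet one of the sets without being contained in it.

Given an order of $X$, sort the cells of the node frame by their first vertices. A ***window*** is a set of at most $q$ consecutive cells. Each cell lies in at most $q^2$ windows.

> **Trial**$(X,\text{order})$:
> 1. Sample each hyperedge $e$ independently with probability $\min\{1,Cw(e)\}$.
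> 2. Select each window independently with probability $\rho$. The cells in selected windows are *active*.
> 3. Form a graph on the active cells and the set $V\setminus X$, joining two of them when a sampled hyperedge meets both. Let $K_0$ be the set of cells in the component of $V\setminus X$, and let $K_1,K_2,\dots$ be the other components. Stop if $|K_0|>N$. Discard every other component with more than $N$ cells.
> 4. For each $g\le n$, find a choice of at most one cluster from each $K_i$, $i\ge1$, with $g$ sets in total and least total price. This is a knapsack computation.
> 5. For each output of Enumerate$(K_0)$ and each $g$, remove the $g$ chosen sets from part 1 and make them closed parts. Output the result if part 1 is still nonempty.

The full algorithm is as follows.

> **Solve**$(H,\Lambda,\eta)$:
> 1. Build $\mathcal H$.
> 2. For each $X\in\mathcal H$, in order of increasing size:
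>    - For each frame of $X$ with at most $N$ cells, run Enumerate on all its cells.
>    - If the node frame has more than $N$ cells, run $M^{O(c)}$ independent trials for each order of $X$.
>    - Let $\mathcal L(X)$ be the result of pruning all these outputs.
> 3. Return the partitions in $\mathcal L(V)$, together with $\{V\}$.

### 5.2 Probability of Success

Consider a set $X$ to which the plan assigns its node frame. All parts of $Q_0$, with at most one exception, have boundary weight at most $L$. If one of these parts meets more than $q$ cells of the frame, call it the ***giant***. By Lemma 3.3, the other parts then meet at most $q$ cells in total. Otherwise, let the giant be the exceptional part, or any part if there is no exception.

In both cases, *every part other than the giant meets at most $q$ cells.* A cell is ***clean*** if it is contained in the giant, and ***dirty*** otherwise. Let $D_X$ be the set of dirty cells. It is nonempty because $Q_0$ splits $X$.

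**Lemma 5.2.** *Summing over the node frames in the plan, $\sum_X|D_X|\le N$.*

*Proof.* Let $s_X$ be the number of cells of $X$ split by $Q_0$. Let $b_X$ be the weight of the edges of $G$ that are cut by $Q_0$ and join different cells of $X$. Let $t_X$ be the number of non-giant parts that contain a whole cell.

For each such part, the union of its whole cells has boundary weight at least 4. An edge on this boundary leaves $X$, enters a split cell, or is counted in $b_X$. Therefore $4t_X\le2L(1+s_X)+2b_X$, and
$$|D_X|\le s_X+q\,t_X\le qL(1+s_X+b_X).$$
By Lemma 3.4, there are at most $6c$ frames and $\sum_X s_X\le6c$. Each edge joins different cells of just one node frame, so $\sum_X b_X\le c$. □

Now suppose the node frame of $X$ has more than $N$ cells, so that it has a clean cell. Let $D^+=D_X\cup\{V\setminus X\}$. The sampled hyperedges of a trial connect the members of $D^+$ into components. Call a hyperedge ***bad*** if it meets two of these components. The trial is ***successful*** if the following three conditions hold.

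- (a) The bad hyperedges weigh at most $4|D_X|/C$.
- (b) Every dirty cell is active, and some clean cell is inactive.
- (c) No sampled hyperedge meets both an active clean cell and a member of $D^+$.

By (b) and (c), the components of $D^+$ are then also components in step 3 of the trial. None of them is discarded, since $|D_X|\le N$.

**Lemma 5.3.** *For some order of $X$, a trial is successful with probability $M^{-O(c)}$.*

*Proof.* Reveal the sampling decisions one at a time. Call a hyperedge *pending* if it meets two current components of $D^+$ when its turn comes. At most $|D_X|$ pending hyperedges are sampled. Hence the sum of $\min\{1,Cw(e)\}$ over pending hyperedges has expectation at most $|D_X|$. A bad hyperedge is pending and unsampled, so it has $Cw(e)<1$. By Markov's inequality, (a) holds with probability at least $3/4$.

Next, consider a hyperedge that meets both a clean cell and a member of $D^+$. It is cut by $Q_0$, or it leaves $X$, or it leaves one of the at most $c$ split cells. Such hyperedges weigh at most $\Lambda+2L(c+1)\le5Lc$. With probability at least $3/4$, the sampled ones meet at most $20rCLc$ clean cells. Call these cells, and one fixed clean cell, *forbidden*.

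Choose an order in which $Q_0$ has at most $4c$ breakpoints. They divide the order into at most $4c+1$ intervals, each inside one part. If that part is not the giant, the cells whose first vertices lie in the interval are consecutive and dirty, and there are at most $q$ of them. These windows cover all unsplit dirty cells. Each split cell is a window by itself. So $D_X$ is a union of at most $5c+1$ windows.

Conditions (b) and (c) hold if these windows are selected and no window containing a forbidden cell is selected. The two sets of windows are disjoint. The success probability is therefore at least
$$\tfrac12\,\rho^{5c+1}(1-\rho)^{21q^2rCLc}\ge\tfrac12\,\rho^{5c+1}4^{-21c}=M^{-O(c)}.\qquad\square$$

We choose the number of trials so that each planned node frame with more than $N$ cells has a successful trial with probability at least $1-1/(12c)$. With probability at least $1/2$, all of them do. We assume this from now on.

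### 5.3 Approximation Guarantee

Starting from $Q=Q_0$, we modify a partition $Q$ of $V$ until it appears in $\mathcal L(V)$. We process the planned sets with children before parents, and we track the potential
$$\Phi(Q)=w(Q)-\delta|Q|.$$

**Lemma 5.4.** *Let $X$ be a planned set. Suppose that $w(Q)\le2\Lambda$, that $Q$ agrees with $Q_0$ on the union of the cells of $X$ not split by $Q_0$, and that $Q$ induces the partition of a list member on each other cell. Then there is a partition $Q'$ such that:*

1. *$Q'$ agrees with $Q$ on $V\setminus X$ and induces the partition of a member of $\mathcal L(X)$ on $X$;*
2. *$|Q'|\ge|Q|$;*
3. *$\Phi(Q')\le\Phi(Q)+\delta+4(r+1)|D_X|/C$, where the last term is omitted if the frame has at most $N$ cells.*

*Proof.* The load of $Q$ on $V$ is at most $2r\Lambda=c$, so Lemma 5.1 applies to $Q$.

We use the following operation. Suppose a part meets both $X$ and $V\setminus X$, and its vertices in $X$ have mass at most $\delta$. To *close* it, divide it into its vertices inside and outside $X$. This adds one part and at most $\delta$ weight, so $\Phi$ does not increase. The partitions induced on $X$ and on $V\setminus X$ are unchanged. Fewer than $\Delta$ parts have mass greater than $\delta$.

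*Case 1: the frame has at most $N$ cells.* Close every part that can be closed, and label the parts of mass greater than $\delta$. The partition now extends a labeled partition $P$ of $X$. Lemma 5.1 gives an output $P'$ of the same type, at distance 0, with no larger inner weight. Use Lemma 4.1 to replace $P$ by $P'$, and then $P'$ by its representative in $\mathcal L(X)$. The potential rises by at most $\delta$.

*Case 2: the frame has more than $N$ cells.* It is a node frame. Fix a successful trial, and let $B$ be the weight of its bad hyperedges. All clean cells lie in one part $\gamma$ of $Q$.

For each component $K_i\subseteq D_X$ with $i\ge1$, let $U_i$ be the union of its cells. Let $\mathcal A_i$ consist of the nonempty sets $A\cap U_i$, over the parts $A\ne\gamma$ of $Q$. Put $g=\sum_i|\mathcal A_i|$. Obtain $Q^\circ$ from $Q$ by moving all these sets into $\gamma$. Then $|Q^\circ|\ge|Q|-g$, and we claim that
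$$w(Q^\circ)+\sum_i\mathrm{price}(\mathcal A_i)\le w(Q)+(r+1)B.\tag{4}$$

A bad hyperedge is counted at most $r+1$ times on the left. Consider a hyperedge $e$ that is not bad. If $e$ meets no $U_i$, it contributes equally to the two sides. If $e$ meets some $U_i$, then all its other vertices are in clean cells. In that case $e$ is uncut in $Q^\circ$ and can count only toward the price of $\mathcal A_i$. If it does count there, then $Q$ cuts it. This proves (4).

Apply Lemma 5.1 to $K_i$ and the labeled partition whose closed parts are $\mathcal A_i$ and whose other vertices have label 1. We obtain a cluster with the same union and the same number of sets. Its sets contain at least as much hyperedge weight as those of $\mathcal A_i$, so its price is no larger. Hence step 4 of the trial finds $g$ sets of total price at most $\sum_i\mathrm{price}(\mathcal A_i)$.

In $Q^\circ$, close every part other than $\gamma$ that can be closed. Give $\gamma$ label 1, and label the other parts of mass greater than $\delta$. Every cell outside $K_0$ now has label 1. On the union of the cells of $K_0$, the partition agrees with $Q$. By Lemmas 5.1 and 4.1, we can replace the partition of $X$ by an output of Enumerate$(K_0)$ without increasing $\Phi$.

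Now remove from part 1 the $g$ sets found in step 4, and make them closed parts. Part 1 still contains an inactive clean cell. This adds $g$ parts, and the weight rises by at most the total price. By (4), the potential is now at most $\Phi(Q)+(r+1)B$, and there are at least $|Q|$ parts.

The current partition extends an output of the trial. Replace that output by its representative, at a further cost of at most $\delta$. Condition (a) bounds $B$ and completes the proof. □

*Proof (of Theorem 2.1).* We apply Lemma 5.4 to each planned set in turn. By Lemmas 3.4 and 5.2, the potential rises in total by at most
$$6c\,\delta+\frac{4(r+1)N}{C}=\frac{\eta\Lambda}{2}.$$
So after any number of applications, (2) gives
$$w(Q)\le w(Q_0)+\frac{\eta\Lambda}{2}+\delta(|Q|-1)\le w(Q_0)+\frac{\eta\Lambda}{2}+\frac{\eta}{96}\,w(Q).$$
This implies first that $w(Q)\le2\Lambda$, and then that $w(Q)\le w(Q_0)+\eta\Lambda$.

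The weight hypothesis of Lemma 5.4 is thus maintained. Its other hypotheses follow from conclusion 1, because every set processed before $X$ is either disjoint from $X$ or contained in one of its split cells. After $V$ is processed, $Q$ is listed and satisfies (3).

For the running time, there are $O(n^2)$ frames, each with polynomially many orders. Each trial calls Enumerate at most $n+1$ times. By Lemma 5.1, each set therefore generates $M^{O(c)}\cdot\mathrm{poly}$ outputs, and this bound does not depend on its position in the hierarchy. Pruning takes time quadratic in the number of outputs. The total is $M^{O(c)}\cdot\mathrm{poly}=(r/\eta)^{O(r\Lambda)}\cdot\mathrm{poly}$. □

ContractAndSolve uses Theorem 2.1 only with $\Lambda\le4k$. By Lemma 2.3, it suffices to run it $O(k\eta^{-k}\log n)$ times and return the lightest result.

**Theorem 5.5 (Restatement of Theorem 1.1).** *Given a weighted hypergraph of rank at most $r$, an integer $2\le k\le n$, and $\varepsilon\in(0,1)$, a $k$-cut of weight at most $1+\varepsilon$ times the minimum can be found with high probability in $(2r/\varepsilon)^{O(rk)}\cdot\mathrm{poly}$ time.*

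## APPENDIX

## A LIMITS ON FURTHER IMPROVEMENT

Both statements below are direct consequences of known reductions.

*The exponent.* We use a weighted form of the clique reduction of [9]. Given a simple graph on $n>k$ vertices, give each edge weight 1. Add a new vertex and join it to each vertex $v$ by an edge of weight $n^2-\deg(v)$.

Separating $k$ or more vertices from the new vertex costs more than $(k-1)n^2$. Separating a set $S$ of $k-1$ singletons costs $(k-1)n^2$ minus the number of edges inside $S$. So the minimum $k$-cut weight determines whether the graph has a clique of size $k-1$.

With $\varepsilon=n^{-3}$, a $(1+\varepsilon)$-approximation is exact. A running time of $f(k)(1/\varepsilon)^{o(k)}\cdot\mathrm{poly}$ would therefore decide this clique problem in $f(k)\,n^{o(k)}$ time. By [6], this contradicts the randomized Exponential Time Hypothesis.

*The rank.* In unweighted hypergraphs of unbounded rank, minimum $k$-cut is W[1]-hard when parameterized by $k$ and the solution size $s$ together [2, 4]. Taking $\varepsilon=1/(s+1)$, any $f(k,\varepsilon)\cdot\mathrm{poly}$ approximation scheme would solve that problem in fixed-parameter time.
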